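# Do You Need a Group to Grok? Large-Margin Latin Squares Far from Every Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohamadi et al. (2024) explain grokking on modular addition by showing that equivariant kernels need a constant fraction of the data, while quadratic networks of small $\ell_\infty$ norm need much less. We ask whether this mechanism requires the table to come from a group. For classification it does not. For every $\epsilon>0$ we construct Latin squares of order $p$ whose normalized $\ell_\infty$ margin is within a constant factor of that of addition, so that margin maximization learns them from $O_\epsilon(p\log p)$ cells. They contain at most $p^{4+\epsilon}$ octahedra, where a group has $p^5$ and every Latin square has at least $p^4$. Hence, under any relabeling, they agree with any group on only a polynomially small fraction of cells. The exponent is sharp: the least octahedron count compatible with margin $\gamma$ is $p^{4+\gamma^{\Theta(1)}}$. On the same tables, wide $\ell_\infty$-regularized networks trained with square loss need $p^{3-O(\epsilon)}$ of the $p^3$ data points to improve on the zero predictor. Thus the two tasks that behave alike for addition can be almost maximally far apart.

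## 1 Introduction

We know much more about how neural networks learn particular algorithmic tasks than about which tasks they can learn. A standard testbed is completing the table of a binary operation, where Power et al. (2022) saw test accuracy rise long after the training set had been fitted. Accounts of this "grokking" rely heavily on groups. Networks trained on modular addition compute with Fourier characters (Gromov, 2023; Nanda et al., 2023), and Morwani et al. (2024) derive characters and irreducible representations from margin maximization.

Mohamadi, Li, Wu and Sutherland (2024) give a statistical account for addition modulo $p$. Permutation-equivariant kernel methods, which model early training, need a constant fraction of the data. Quadratic networks of small $\ell_\infty$ norm need only $\tilde O(p^2)$ of the $p^3$ points in a regression task, and $\tilde O(p^{5/3})$ of the $p^2$ points in a classification task. Addition enters these upper bounds in one place: a Fourier construction exhibits a network of small norm. The same construction serves both tasks.

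For general Latin squares, two extremes are understood. Gu et al. (2026) prove that minimum-norm ReLU networks learn every abelian group from a constant fraction of its table, and that no learner does so for a random Latin square. Their sufficient condition is again the existence of a small-norm network, which they verify using characters. This leaves two questions.

1. ***Does*** a network of small $\ell_\infty$ norm certify that the table is, at least in part, a relabeled group?
2. ***Must*** regression and classification succeed on the same tables?

**Our Contributions.** Both answers are negative, with nearly optimal exponents. We measure group structure by the number of octahedra (Gowers and Long, 2020), which is unchanged by relabeling. Our networks run a randomized identity test for the claim $a\circ b=c$, with one random check per neuron. Such a test does not need associativity, and this leaves room to make the table pseudorandom.

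Our **main contributions** are the following.

1. We construct Latin squares with constant margin per neuron and at most $p^{4+\epsilon}$ octahedra (Theorem 3.3). Margin maximization learns them from $O_\epsilon(p\log p)$ cells (Theorem 5.2).
2. On these squares, norm-regularized regression fails with $p^{3-3\epsilon}$ samples (Theorem 4.2), so it gains almost nothing over a kernel.
3. Margin $\gamma$ forces $p^{4+\Omega(\gamma^{12})}$ octahedra in every large Latin square (Theorem 5.3), so the $\epsilon$ in the first result cannot be removed.

## 2 Preliminaries and Setup

**Notations.** Logarithms are natural. For real three-way tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the entrywise inner product and norm. The injective norm $\|R\|_{\rm inj}$ is the maximum of $\langle R,u\otimes v\otimes w\rangle$ over Euclidean unit vectors. Terms $o(1)$ vanish as $p\to\infty$ with $\epsilon$ fixed.

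**Setup.** A Latin square of order $p$ is an operation $\circ$ on a $p$-element set that is bijective in each argument. Here $p$ need not be prime. We call $a$, $b$ and $a\circ b$ the row, column and symbol of the cell $(a,b)$, and put $T(a,b,c)=\mathbf 1[a\circ b=c]$. We use the network of Mohamadi et al. (2024), with parameters $\theta=(u_k,v_k,w_k)_{k\le h}$:

$$f_\theta(a,b,c)=\sum_{k=1}^h w_k(c)\,\big(u_k(a)+v_k(b)\big)^2 .$$

In *regression*, the learner sees $n$ independent uniform triples labeled by $pT$. The population loss is $\mathcal L(f)=p^{-3}\|f-pT\|_F^2$, so $\mathcal L(0)=p$.

In *classification*, it sees a sample $\mathcal D_{\rm train}$ of $n$ independent uniform cells with their symbols. Let $\mathcal D$ be the set of all cells. The *margin per neuron* on a set $\mathcal S$ of cells is

$$\operatorname{mar}(\theta;\mathcal S)=\min_{(a,b)\in\mathcal S}\ \min_{c\ne a\circ b}\ \frac{f_\theta(a,b,a\circ b)-f_\theta(a,b,c)}{h\|\theta\|_\infty^3}.$$

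It never exceeds $8$. The hypothesis of Mohamadi et al., normalized margin $\Omega(p)$ at width $\Theta(p)$, says that $\operatorname{mar}=\Omega(1)$. We write $\operatorname{err}(\theta)$ for the fraction of cells at which $a\circ b$ is not the unique maximizer of $f_\theta(a,b,\cdot)$.

**Definition 2.1 (Octahedra).** A *rectangle* is a tuple $(a_1,a_2,b_1,b_2)$, with repetitions allowed. Its symbols are $c_{ij}=a_i\circ b_j$. An *octahedron* is an ordered pair of rectangles with the same array of symbols. We write $\operatorname{Oct}$ for the number of octahedra.

An octahedron is determined by one of its rectangles and any one coordinate of the other, so $p^4\le\operatorname{Oct}\le p^5$. The maximum is attained exactly by relabeled group tables (see Gowers and Long, 2020). A random Latin square typically has $(4+o(1))p^4$ octahedra (Kwan et al., 2023).

A set of cells *agrees with a group* if there are a group $G$, of any size, and injections $\pi_1,\pi_2,\pi_3$ into $G$ such that $\pi_1(a)\pi_2(b)=\pi_3(a\circ b)$ on that set. The following is standard.

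**Lemma 2.2.** *If $\delta p^2$ cells agree with a group, then $\operatorname{Oct}\ge\delta^8p^5$.*

*Proof.* By two applications of Cauchy–Schwarz, these cells contain at least $\delta^4p^4$ rectangles. Each satisfies $\pi_3(c_{22})=\pi_3(c_{21})\pi_3(c_{11})^{-1}\pi_3(c_{12})$, so at most $p^3$ arrays of symbols occur. Cauchy–Schwarz gives $\operatorname{Oct}\ge(\delta^4p^4)^2/p^3$. ∎

## 3 Large-Margin Tables Far from Every Group

We need a code of large distance in which products of words from a smaller code are well spread. Products of vectors are coordinatewise.

**Lemma 3.1.** *For every $\eta\in(0,1/4]$ there is a power of two $q=O(\eta^{-2})$ with the following property. There are $\mathbb F_q$-linear codes $\mathcal C,Z\subseteq\mathbb F_q^N$, with $|Z|$ arbitrarily large, such that:*

1. *$\alpha\beta\in Z$ for all $\alpha,\beta\in\mathcal C$;*
2. *every nonzero word of $Z$ has at least $N/2$ nonzero coordinates;*
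3. *$\Pr[\alpha\beta=\alpha'\beta']\le|Z|^{\eta-1}$ for independent uniform $\alpha,\beta,\alpha',\beta'\in\mathcal C$.*

The proof, in Appendix A, uses algebraic geometry codes. For $\alpha,\beta\in\mathcal C^r$, write $\alpha\cdot\beta=\sum_{j\le r}\alpha_j\beta_j\in Z$.

**Definition 3.2 (Random Tower).** Given a Latin square $(X,\circ)$, draw independent uniformly random functions $\varphi,\chi,\psi:X\to\mathcal C^r$. The *random extension* of $X$ is the operation on $X\times Z$ given by

$$(x,z)\circ(y,z')=\big(x\circ y,\ z+z'+\kappa(x,y)\big),\qquad \kappa(x,y)=\big(\varphi(x)+\chi(x\circ y)\big)\cdot\psi(y).$$

The *random tower* of height $J$ is obtained from the one-element square by $J$ independent extensions. It has order $p=|Z|^J$.

Each extension is a Latin square: to solve for a missing argument, solve first in $X$ and then in $Z$.

**Theorem 3.3 (Main Construction).** *For every $\epsilon\in(0,1)$ there are $\gamma>0$ and Latin squares of arbitrarily large order $p$ with the following properties.*

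1. *For every width $h\ge400\gamma^{-2}\log p$, some network has $\operatorname{mar}(\theta;\mathcal D)\ge\gamma$.*
2. *$\operatorname{Oct}\le p^{4+\epsilon}$.*
3. *$T=R+E$, where $\|R\|_{\rm inj}\le p^\epsilon$, $\|E\|_F^2=o(p^2)$, and $R$ sums to zero along each of its three indices.*

*If only the first two properties are required, one can take $\gamma=\Omega(\epsilon^3)$.*

Property 3 is also nearly extremal, since any such $R$ has an entry close to $1$.

*Proof sketch.* A wrong symbol leaves a nonzero residual in $Z$ at some level. A random coordinate detects it, and evaluating that coordinate requires only $O(1)$ bits about each of $a$, $b$ and $c$. This gives the margin (Appendix B). A nondegenerate octahedron survives an extension with probability about $1/|Z|$, as it would for a completely random $\kappa$ (Appendix C). Finally, a Fourier transform over the top copy of $Z$ splits $T$ into signed Latin squares, almost all of small injective norm. Their signs contain too little randomness for a direct union bound. We instead halve a test vector repeatedly, using $\varphi$, $\psi$ or $\chi$ according to which of the three test vectors has the largest support (Appendix D).

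Lemma 2.2 gives the following consequence.

**Corollary 3.4.** *In the squares of Theorem 3.3, any set of cells that agrees with a group has density at most $p^{-(1-\epsilon)/8}$.*

## 4 Regression Task

### 4.1 Kernel Regime

Following Mohamadi et al. (2024), a *kernel method* picks a possibly random kernel $K$ before seeing the data, and outputs a function in the span of the $K(\cdot,x_i)$ over the training inputs $x_i$. The span has dimension at most $D$, where $D=n$ for regression and $D=np$ for matrix-valued kernels on cells. The method is *permutation-equivariant* if relabeling rows, columns and symbols in the data relabels its output in distribution. Their second-moment argument extends from addition to all Latin squares.

**Proposition 4.1.** *On any Latin square of order $p\ge2$, the output $f$ of a permutation-equivariant kernel method satisfies*

$$\mathbb E\,\mathcal L(f)\ge\Big(1-\frac1p-\frac{D}{p(p-1)^2}\Big)\mathcal L(0).$$

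The proof is in Appendix E.

### 4.2 Rich Regime

For addition, minimizing $\|\theta\|_\infty$ reduces the number of samples from order $p^3$ to $\tilde O(p^2)$. On our squares this gain nearly disappears. The same holds for the norm $\|\theta\|_{2,3}=(\sum_k\|(u_k,v_k,w_k)\|_2^3)^{1/3}$ of Morwani et al. (2024).

**Theorem 4.2 (Lower Bound).** *Fix $\epsilon\in(0,1/3)$ and take the squares of Theorem 3.3. Let $1\le n\le p^{3-3\epsilon}$ and $h\ge8n$, and let $\|\cdot\|$ be $\|\cdot\|_\infty$ or $\|\cdot\|_{2,3}$. With probability $1-o(1)$, the bound*

$$\mathcal L(f_\theta)\ge(1-o(1))\,\mathcal L(0)$$

*holds for every minimum-norm interpolant and, for all $\lambda>0$, for every global minimizer of the training square loss plus $\lambda\|\theta\|$.*

*Proof sketch.* By property 3, improving on the zero predictor by a constant factor requires $h\|\theta\|_\infty^3=\Omega(p^{3/2-\epsilon})$. A sample with at most $d$ positive triples per row can be memorized with $h\|\theta\|_\infty^3\le3p\sqrt d$, which is much smaller. Details are in Appendix E.

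## 5 Classification Task

### 5.1 Margin Maximization Generalizes

Proposition 4.1 shows that equivariant kernels need $\Omega(p^2)$ cells to obtain small square loss. For the rich regime we use the sampling argument of Schapire et al. (1998). It applies to every table and is sharper here than the PAC-Bayes bound of Mohamadi et al.

**Proposition 5.1.** *Fix a Latin square and $\gamma,\delta\in(0,1)$. With probability at least $1-\delta$, every network of any width with $\operatorname{mar}(\theta;\mathcal D_{\rm train})\ge\gamma$ satisfies*

$$\operatorname{err}(\theta)=O\Big(\frac{\gamma^{-2}p\log p+\log(1/\delta)}{n}\Big).$$

The proof is in Appendix F.

**Theorem 5.2 (Upper Bound).** *Take the squares of Theorem 3.3 and any width $h\ge400\gamma^{-2}\log p$. With probability at least $1-\delta$, every network whose training margin is at least half the maximum at that width satisfies*

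$$\operatorname{err}(\theta)=O_\epsilon\Big(\frac{p\log p+\log(1/\delta)}n\Big).$$

*Proof.* By property 1, the maximum training margin is at least $\gamma$. Apply Proposition 5.1 with $\gamma/2$. ∎

For a homogeneous network that separates the sample, the normalized margin of a global minimizer of norm-regularized cross-entropy tends to the maximum as $\lambda\to0$ (Wei et al., 2019, Theorem 4.1). Theorem 5.2 therefore covers cross-entropy with sufficiently weak $\ell_\infty$ regularization.

### 5.2 Large Margin Forces an Excess of Octahedra

Although constant margin does not force a group, it does force polynomially more octahedra than a random square has.

**Theorem 5.3.** *There is an absolute constant $c_0>0$ such that the following holds for every $\gamma\in(0,1)$ and all $p\ge p_0(\gamma)$. If a Latin square of order $p$ admits a network of any width with $\operatorname{mar}(\theta;\mathcal D)\ge\gamma$, then*

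$$\operatorname{Oct}\ge p^{4+c_0\gamma^{12}}.$$

*Proof sketch.* Cluster the symbols and subtract cluster means from the output weights. An energy increment argument makes the residuals well spread, and the margin keeps them correlated with the table. For a constant fraction of rectangles, three symbols then confine the fourth to a list of size $p^{1-\Omega(\gamma^{12})}$. Details are in Appendix G.

Theorems 3.3 and 5.3 together determine the trade-off up to a polynomial.

**Corollary 5.4.** *Let $\epsilon^*(\gamma)$ be the infimum of those $\epsilon$ for which there are arbitrarily large Latin squares with margin per neuron at least $\gamma$ and $\operatorname{Oct}\le p^{4+\epsilon}$. As $\gamma\to0$,*

$$\Omega(\gamma^{12})\le\epsilon^*(\gamma)\le O(\gamma^{1/3}).$$

## 6 Additional Related Works

**Learning Operation Tables.** Huang and Li (2025) obtain $\tilde O(p)$ samples for modular addition with constant-width sine networks. Huh et al. (2025) study a factorization objective whose lower bound is attained exactly by relabeled groups. Notsawo et al. (2026) study grokking on finite-dimensional algebras, including non-associative ones.

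**Octahedra and Groups.** Gowers and Long (2020) show that $\Omega(p^5)$ octahedra force a dense set of cells to embed approximately in a metric group. Theorem 3.3 shows that constant margin can fall short of their hypothesis by a factor $p^{1-\epsilon}$.

**Margin and Communication.** The link between margin and randomized communication is developed for matrices by Linial and Shraibman (2009). Gaps between randomized communication and exact factorization norms of matrices appear in Hambardzumyan et al. (2023) and Cheung et al. (2023). Our neurons use fingerprinting in the manner of Freivalds (1979), and multiplication through evaluation on curves goes back to Chudnovsky and Chudnovsky (1988).

## 7 Conclusion

The $\ell_\infty$ margin explanation of generalization applies to tables that are far from every group. It suffices that a proposed entry can be checked by a short randomized test. Fitting the table under square loss is a much stronger demand, and on our squares it removes almost all the advantage of the rich regime.

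**Future Work.** Our rich-regime results concern minimizers and near-maximal margins. We do not prove that gradient descent reaches them. Theorem 4.2, like the kernel bounds, concerns square loss and does not imply a bound on classification error. The constants are far from those of typical experiments, and the exact order of $\epsilon^*(\gamma)$ remains open.

## A Construction of the Codes

We use three published facts about function fields with constant field $\mathbb F_q$.

- If $q$ is a square, there are such fields of genus $g\to\infty$ with $(\sqrt q-1-o(1))g$ rational places (Garcia and Stichtenoth, 1995).
- For a divisor $A$ of degree $j\ge0$, the Riemann–Roch space satisfies $j+1-g\le\dim L(A)\le j+1$ (Stichtenoth, 2009).
- By the Hasse–Weil theorem, there are at most $(1+\sqrt q)^{2g}$ divisor classes of each degree (Stichtenoth, 2009).

For $q\ge4$, the last two facts show that there are at most $q^{2g+j+1}$ effective divisors of degree $j$.

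*Proof of Lemma 3.1.* Let $q$ be the least power of $4$ with $\sqrt q\ge104/\eta$. Take a field as above with $g$ large, and put $m=g\sqrt q/8$ and $N=4m$. Choose distinct rational places $P_0,\dots,P_N$, and let

$$\mathcal C=L(mP_0),\qquad Z=L(2mP_0).$$

A nonzero function in $Z$ has at most $2m=N/2$ zeros. Evaluation at $P_1,\dots,P_N$ therefore identifies these spaces with codes satisfying the first two claims.

For the third, we count solutions of $\alpha\beta=\alpha'\beta'$. At most $4|\mathcal C|^2\le4q^{2m+2}$ have both sides zero. A nonzero $\alpha\in\mathcal C$ is determined up to a scalar by the effective divisor $A_\alpha=\operatorname{div}\alpha+mP_0$, which has degree $m$. A nonzero solution satisfies $A_\alpha+A_\beta=A_{\alpha'}+A_{\beta'}$. Taking $A_1=\min(A_\alpha,A_{\alpha'})$, we can write

$$A_\alpha=A_1+A_2,\quad A_\beta=A_3+A_4,\quad A_{\alpha'}=A_1+A_3,\quad A_{\beta'}=A_2+A_4.$$

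All four $A_i$ are effective, because $A_2$ and $A_3$ have disjoint supports. Their degrees are $j,m-j,m-j,j$ for some $0\le j\le m$. Thus there are at most $q^4(m+1)q^{8g+2m+4}$ nonzero solutions, and at most $(m+2)q^{2m+8g+8}$ solutions in all.

Since $|\mathcal C|\ge q^{m+1-g}$ and $q^m\le|Z|\le q^{2m+1}$, for large $g$ we obtain

$$|Z|\Pr[\alpha\beta=\alpha'\beta']\le(m+2)q^{12g+5}\le q^{13g}=q^{104m/\sqrt q}\le|Z|^\eta.\qquad∎$$

**Parameters for Theorem 3.3.** We take the random tower with

$$\eta=\epsilon/4,\qquad J=\lceil3/\epsilon\rceil,\qquad t=\lceil20/\epsilon\rceil,\qquad r=8J(t+1),\qquad\gamma=\frac1{2Jq^r},$$

and let $|Z|\to\infty$. Appendix B shows that property 1 always holds. Appendices C and D show that properties 2 and 3 each hold with probability $1-o(1)$. Only Appendix D uses the value of $r$. Without property 3 we may take $r=1$, which gives $\gamma=\Omega(\epsilon^3)$.

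## B Construction of a Network with Constant Margin

Write elements of the tower as $a=(a_1,\dots,a_J)\in Z^J$, and let $\varphi^i,\chi^i,\psi^i$ be the functions used at level $i$. For a triple $(a,b,c)$, define the residuals

$$\sigma_i=a_i+b_i+c_i+\big(\varphi^i(a_{<i})+\chi^i(c_{<i})\big)\cdot\psi^i(b_{<i})\in Z.$$

The characteristic is two, so induction on the level shows that all residuals vanish if and only if $c=a\circ b$.

Let $e:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character, and write $z[s]$ for coordinate $s$ of a word $z$. Draw $i\in[J]$, $s\in[N]$, $\xi\in\mathbb F_q$ and $y\in\mathbb F_q^r$ independently and uniformly. Set

$$\begin{aligned}
u(a)&=e\Big(\xi\,a_i[s]+\xi\sum_j\varphi^i_j(a_{<i})[s]\,y_j\Big),\\
v(b)&=e\big(\xi\,b_i[s]\big)\,\mathbf 1\big[\psi^i_j(b_{<i})[s]=y_j\text{ for all }j\big],\\
w(c)&=e\Big(\xi\,c_i[s]+\xi\sum_j\chi^i_j(c_{<i})[s]\,y_j\Big).
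\end{aligned}$$

Exactly one $y$ makes $v(b)$ nonzero, and for that $y$ the product $u(a)v(b)w(c)$ equals $e(\xi\sigma_i[s])$. Hence

$$\mathbb E\,u(a)v(b)w(c)=q^{-r}\Pr_{i,s}\big[\sigma_i[s]=0\big].$$

This equals $q^{-r}$ if $c=a\circ b$. Otherwise it is at most $q^{-r}(1-\frac1{2J})$, by the distance of $Z$.

Take an independent uniform sign $\zeta$ and form the neuron $(u,\zeta v,\zeta w)$. Its expected output is $2\,\mathbb E\,u(a)v(b)w(c)$. The gap between its outputs at the correct symbol and at a wrong one lies in $[-8,8]$ and has mean at least $q^{-r}/J=2\gamma$.

Draw $h$ such neurons independently. By Hoeffding's inequality, the probability that some average gap is below $\gamma$ is at most $p^3\exp(-h\gamma^2/128)$. This is less than $1$ when $h\ge400\gamma^{-2}\log p$. Since $\|\theta\|_\infty=1$, property 1 follows. ∎

## C Upper Bound on the Number of Octahedra

Consider one extension $X^+=X\times Z$. An octahedron of $X^+$ projects to an octahedron $(x_1,x_2,y_1,y_2;\,x_1',x_2',y_1',y_2')$ of $X$. The lifts of the latter are the solutions in $Z^8$ of

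$$z_i+\bar z_j+z_i'+\bar z_j'=\kappa(x_i,y_j)+\kappa(x_i',y_j'),\qquad i,j\in\{1,2\}.$$

The left sides range over exactly the quadruples with sum zero. So there are $|Z|^5$ lifts if the sum $\Delta$ of the four right sides vanishes, and none otherwise.

Call the octahedron *degenerate* if two of its four rows, or two of its four columns, coincide. Recall that one rectangle and one coordinate of the other determine an octahedron. Each of the twelve possible coincidences therefore occurs in at most $|X|^4$ octahedra.

For a nondegenerate octahedron, condition on all the randomness except the first component $\varphi_1$ of $\varphi$. Then $\Delta=\alpha\beta+\alpha'\beta'+\text{constant}$, where

$$\alpha=\varphi_1(x_1)+\varphi_1(x_2),\qquad\beta=\psi_1(y_1)+\psi_1(y_2),$$

and $\alpha',\beta'$ are defined in the same way from the primed rectangle. Unconditionally, these four words are independent and uniform. The linear map $(\alpha,\alpha')\mapsto\alpha\beta+\alpha'\beta'$ takes no value more often than zero. Averaging over the conditioning gives

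$$\Pr[\Delta=0]\le\Pr[\alpha\beta=\alpha'\beta']\le|Z|^{\eta-1}.$$

It follows that

$$\mathbb E\,\frac{\operatorname{Oct}(X^+)}{|X^+|^4}\le12|Z|+|Z|^\eta\,\frac{\operatorname{Oct}(X)}{|X|^4}.$$

Iterating from the one-element square yields $\mathbb E\operatorname{Oct}/p^4\le13J\,p^{1/J+\eta}=o(p^\epsilon)$. Markov's inequality proves property 2. ∎

## D Upper Bound on the Injective Norm

Fix the first $J-1$ levels and call the resulting square $X$. We use only the randomness of the last extension.

### D.1 Fourier Decomposition

For each additive character $\omega:Z\to\{\pm1\}$, define

$$\Theta_\omega(x,y,s)=\mathbf 1[x\circ y=s]\,\omega(\kappa(x,y)).$$

Then $T=\sum_\omega T_\omega$, where

$$T_\omega\big((x,z),(y,z'),(s,z'')\big)=|Z|^{-1}\omega(z)\omega(z')\omega(z'')\,\Theta_\omega(x,y,s).$$

The $T_\omega$ are mutually orthogonal, with $\|T_\omega\|_F^2=p^2/|Z|$ and $\|T_\omega\|_{\rm inj}=|Z|^{1/2}\|\Theta_\omega\|_{\rm inj}$.

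Let $K_\omega=\{\alpha\in\mathcal C:\omega(\alpha\beta)=1\text{ for all }\beta\in\mathcal C\}$. Its density in $\mathcal C$ is $\mu_\omega=\mathbb E\,\omega(\alpha\beta)$. By Lemma 3.1,

$$\sum_\omega\mu_\omega^2=|Z|\Pr[\alpha\beta=\alpha'\beta']\le|Z|^{1/4}.$$

Call $\omega$ *good* if $\mu_\omega\le|Z|^{-1/4}$. At most $|Z|^{3/4}$ characters are not good. Let $R$ be the sum of the $T_\omega$ over good $\omega$, and let $E=T-R$. Then $\|E\|_F^2\le p^2|Z|^{-1/4}$. The trivial character is not good, so $R$ sums to zero along each index. It remains to bound $\|\Theta_\omega\|_{\rm inj}$ for good $\omega$.

### D.2 Independence in Three Directions

Call an indexed family $(\alpha_i)$ in $\mathcal C^r$ *free* for $\omega$ if no sum over a nonempty set of at most $2t$ indices lies in $K_\omega^r$. For a free family and uniform $\beta\in\mathcal C^r$, every product of between $1$ and $2t$ of the signs $\omega(\alpha_i\cdot\beta)$ has mean zero. These signs are therefore uniform and $2t$-wise independent.

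Consider the family $(\psi(y))_{y\in X}$ and, for each $y$, the family $(\varphi(x)+\chi(x\circ y))_{x\in X}$. Each consists of independent uniform elements. For good $\omega$, a given sum lies in $K_\omega^r$ with probability at most $|Z|^{-r/4}=p^{-2t-2}$. There are at most $2p$ pairs of a family and a character, and at most $p^{2t}$ sums for each. So with probability at least $1-2/p$, all these families are free for all good $\omega$.

A *line* is the set of cells with a given row, column or symbol. Fix a good $\omega$, and condition as follows.

- For rows, fix $(\chi,\psi)$ with $(\psi(y))_y$ free. Row $x$ then depends only on $\varphi(x)$.
- For symbols, fix $(\varphi,\psi)$ with $(\psi(y))_y$ free. Symbol $s$ then depends only on $\chi(s)$, and its cells have distinct columns.
- For columns, fix $(\varphi,\chi)$ with all families of the second kind free. Column $y$ then depends only on $\psi(y)$.

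In each case, different lines in the chosen direction are independent, and the signs $\omega(\kappa(x,y))$ within a line are uniform and $2t$-wise independent.

### D.3 Halving the Heavy Lines

The division into light and heavy terms below is in the spirit of Friedman et al. (1989). Let $u,v,w\in\{0,\pm1\}^X$ be nonzero, with support sizes $j_1,j_2,j_3$. Choose a direction with the largest support size $j$. We write the case of rows, as the other two are identical.

For $x\in\operatorname{supp}u$, put

$$S_x=\sum_y\omega(\kappa(x,y))\,v(y)\,w(x\circ y),$$

and let $d_x$ be the number of nonzero terms. Call the line *heavy* if $|S_x|>\tau\sqrt{d_x}$, where $\tau=\sqrt{2t}\,p^{5/t}$.

Under the conditioning above, $\mathbb E S_x^{2t}\le(2td_x)^t$, as for independent signs. Each line is thus heavy with probability at most $p^{-10}$, independently of the others. The probability that at least $j/2$ lines are heavy is at most $2^jp^{-5j}$.

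At most $(2|X|+1)^{3j}\le p^{3j}$ triples have largest support size $j$. A union bound over triples, directions and good characters gives failure probability at most

$$\frac2p+3p\sum_{j\ge1}(2p^{-2})^j=o(1).$$

We may therefore assume that, for every good character and every triple, fewer than half the lines in a direction of largest support are heavy. We claim that then

$$|\langle\Theta_\omega,u\otimes v\otimes w\rangle|\le4\tau\sqrt{j_1j_2j_3}\qquad\text{for all }u,v,w\in\{0,\pm1\}^X.\tag{D.1}$$

Induct on $j_1j_2j_3$, the case of zero being trivial. Suppose $j_1$ is largest. A column and a symbol determine a row, so $\sum_xd_x\le j_2j_3$. The light rows contribute at most

$$\tau\sum_x\sqrt{d_x}\le\tau\sqrt{j_1j_2j_3}.$$

Restrict $u$ to the heavy rows. By induction, these contribute at most $4\tau\sqrt{j_1j_2j_3/2}$. Since $1+4/\sqrt2<4$, this proves (D.1).

Now let $u$ be any unit vector. Let $u_1^*\ge u_2^*\ge\cdots$ be its sorted absolute entries, followed by a zero, and let $u^{(j)}\in\{0,\pm1\}^X$ record the signs of its $j$ largest entries. Then $u=\sum_j(u_j^*-u_{j+1}^*)u^{(j)}$, and

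$$\sum_j(u_j^*-u_{j+1}^*)\sqrt j=\sum_ju_j^*\big(\sqrt j-\sqrt{j-1}\big)\le\Big(\sum_{j\le p}\frac1j\Big)^{1/2}\le\sqrt{1+\log p}.$$

Decomposing all three test vectors in this way, (D.1) gives $\|\Theta_\omega\|_{\rm inj}\le4\tau(1+\log p)^{3/2}$. Therefore

$$\|R\|_{\rm inj}\le4\tau|Z|^{3/2}(1+\log p)^{3/2}=O_\epsilon\big(p^{3\epsilon/4}\log^{3/2}p\big).$$

This proves property 3 and completes the proof of Theorem 3.3. ∎

## E Lower Bounds for Square Loss

*Proof of Proposition 4.1.* By equivariance, the expected loss is unchanged if $T$ is replaced by a uniformly random relabeling $\sigma T$, with $\sigma\in\mathbb S_p^3$. The output lies in a space $V$ of dimension at most $D$ that is independent of $\sigma$.

Write $T=p^{-1}\mathbf 1+T_0$. The constant part has squared norm $p$. By the Latin property, $T_0$ sums to zero along each index, and $\|T_0\|_F^2=p^2-p$. The tensors with this zero-sum property form an absolutely irreducible representation of $\mathbb S_p^3$ of dimension $(p-1)^3$. By Schur's lemma, $\sigma T_0$ has mean zero and covariance $p/(p-1)^2$ times the projection onto that space. Hence the projection of $\sigma T$ onto $V$ has expected squared norm at most $p+Dp/(p-1)^2$. Subtract this from $\|T\|_F^2=p^2$ and normalize. ∎

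**Lemma E.1 (Cost of Memorizing).** *Suppose a sample of $n\ge1$ triples has at most $d$ positive triples in each row, and let $h\ge8n$. Then some interpolant has $h\|\theta\|_\infty^3\le3p\sqrt d$, and some interpolant has $\|\theta\|_{2,3}^3\le3p^2d$.*

*Proof.* Let $Y$ be the indicator tensor of the positive samples. We use the usual proof of Littlewood's mixed-norm inequality. Take any tensor $H$, with row slices $H_a$, and independent uniform sign vectors $v,w$. The variable $Q_a=v^\top H_aw$ satisfies $\mathbb EQ_a^2=\|H_a\|_F^2$ and $\mathbb EQ_a^4\le9\|H_a\|_F^4$. Hölder's inequality gives $\mathbb E|Q_a|\ge\|H_a\|_F/3$. Choosing $u(a)$ to be the sign of $Q_a$, we get

$$\langle Y,H\rangle\le\sqrt d\sum_a\|H_a\|_F\le3\sqrt d\max_{u,v,w\in\{\pm1\}^p}\langle H,u\otimes v\otimes w\rangle.$$

By separation, $Y/(3\sqrt d)$ is a convex combination of products of sign vectors. Apply Carathéodory's theorem on the sampled coordinates. There, $pY$ equals a combination of at most $n+1$ such products, with nonnegative coefficients summing to $3p\sqrt d$.

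Split these into at most $h/4+n+1\le h/2$ terms, each with coefficient $\alpha\le12p\sqrt d/h$. The identity

$$\alpha\,uvw=\tfrac\alpha4\,w\big((u+v)^2-(u-v)^2\big)$$

realizes each term by two neurons whose entries have modulus $(\alpha/4)^{1/3}$. Padding with zero neurons gives the first bound.

For the second, apply the same identity to $p\,e_a\otimes e_b\otimes e_c$ for each positive triple. This uses at most $2\min(n,pd)$ neurons, each of cubed norm $3^{3/2}p/4$. ∎

*Proof of Theorem 4.2.* Put $\nu(\theta)=\sum_k\|u_k\|_2\|v_k\|_2\|w_k\|_2$ and $F=f_\theta/p$. Since $R$ sums to zero along each index, it is orthogonal to the terms $w_k(c)u_k(a)^2$ and $w_k(c)v_k(b)^2$. Hence $\langle F,R\rangle\le2p^{\epsilon-1}\nu(\theta)$. Also $\|F\|_F^2-2\langle F,E\rangle\ge-\|E\|_F^2$. Therefore every network satisfies

$$\frac{\mathcal L(f_\theta)}{\mathcal L(0)}=\frac{\|F-T\|_F^2}{p^2}\ge1-o(1)-4p^{\epsilon-3}\nu(\theta).\tag{E.1}$$

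The number of positive samples in a row is binomial with mean $n/p^2\le p^{1-3\epsilon}$. By Chernoff's bound, with probability $1-o(1)$ every row has at most $d=2p^{1-3\epsilon}$ of them.

Each $\theta$ in the theorem has norm at most that of any interpolant. We have $\nu(\theta)\le p^{3/2}h\|\theta\|_\infty^3$ and $\nu(\theta)\le\|\theta\|_{2,3}^3$. For either norm, Lemma E.1 thus gives $\nu(\theta)=O(p^{3-3\epsilon/2})$. Substituting in (E.1) completes the proof. ∎

## F Generalization from Margin

*Proof of Proposition 5.1.* Normalize $\|\theta\|_\infty=1$. Choose $k$ uniformly, and then independent random sign vectors $U,U',V,V',W$ with means $u_k,u_k,v_k,v_k,w_k$. The tensor

$$W(c)\,\big(U(a)+V(b)\big)\big(U'(a)+V'(b)\big)$$

has mean $f_\theta/h$ and entries in $[-4,4]$. By Hoeffding's inequality, some average of $M=O(\gamma^{-2}\log p)$ such tensors differs from $f_\theta/h$ by less than $\gamma/4$ in every entry. These averages belong to a fixed family of size at most $2^{5pM}$.

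For each member of the family, let $B$ be the set of cells where the correct logit exceeds the largest wrong logit by at most $\gamma/2$. If the member approximates $f_\theta/h$ as above and $\operatorname{mar}(\theta;\mathcal D_{\rm train})\ge\gamma$, then $B$ contains every error of $\theta$ and no training cell. A fixed set $B$ avoids the sample with probability at most $\exp(-n|B|/p^2)$. By a union bound, with probability at least $1-\delta$ every such set that avoids the sample has density at most $(5pM\log2+\log(1/\delta))/n$. ∎

## G Lower Bound on the Number of Octahedra

*Proof of Theorem 5.3.* Normalize $\|\theta\|_\infty=1$. In this proof $\mathbb R^h$ carries the inner product $\langle x,y\rangle=\frac1h\sum_kx_ky_k$, and $w(c)=(w_k(c))_k$. Put

$$\tau=\tfrac14(\gamma/4)^4,\qquad\rho=1024/\tau^3,\qquad\alpha=1/(2\rho).$$

Given a partition of the symbols, let $\bar w(c)$ be the mean of $w$ over the part containing $c$, and let $\tilde w=w-\bar w$. Each $\tilde w_k$ has mean zero and is bounded by $2$. A *cap* is a set $\{c:\langle\tilde w(c),y\rangle\ge\tau\}$ with $\|y\|\le8$.

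**Step 1: making caps small.** We find a partition with at most $p/2$ parts, and a set $B$ of at most $\tau p/16$ symbols, such that every cap has fewer than $p^{1-\alpha}$ symbols outside $B$. We use an energy increment, as in Frieze and Kannan (1999).

Start with the trivial partition. As long as some cap contains at least $p^{1-\alpha}$ unmarked symbols, mark those symbols as one batch. This produces at most $p^\alpha$ batches. Let $B$ be their union, and stop if $|B|\le\tau p/16$.

Otherwise refine the partition by the batches, and let $\bar w'$ be the new means. Let $y(c)$ be the vector defining the batch of $c$, with $y(c)=0$ outside $B$. It is constant on each new part, so

$$\tau\frac{|B|}p\le\mathbb E_c\langle\tilde w(c),y(c)\rangle=\mathbb E_c\langle\bar w'(c)-\bar w(c),y(c)\rangle\le8\Big(\frac{|B|}p\,\mathbb E_c\|\bar w'(c)-\bar w(c)\|^2\Big)^{1/2}.$$

By Pythagoras, the energy $\mathbb E_c\|\bar w(c)\|^2\in[0,1]$ increases by at least $\tau^2|B|/(64p)\ge1/\rho$. Erase the marks and repeat with the new partition. There are at most $\rho$ refinements. The final partition thus has at most $(2p^\alpha)^\rho=2^\rho\sqrt p$ parts, which is at most $p/2$ for large $p$.

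**Step 2: the residuals correlate with the table.** For a cell with symbol $c$, average the margin inequalities over the part $P$ containing $c$. This gives

$$\mathbb E_k\,\tilde w_k(c)\big(u_k(a)+v_k(b)\big)^2\ge\gamma\big(1-1/|P|\big).$$

The right side has average at least $\gamma/2$ over all cells. In a uniform cell, the symbol is uniform and independent of the row, and likewise of the column. The terms with $u_k^2$ and $v_k^2$ therefore average to zero, leaving

$$\mathbb E_k\,\mathbb E_{a,b}\ \tilde w_k(a\circ b)\,u_k(a)\,v_k(b)\ge\gamma/4.$$

Apply Cauchy–Schwarz twice to remove $u_k$ and $v_k$, and then Jensen's inequality in $k$. For a uniform rectangle we obtain

$$\mathbb E\,\big\langle\tilde w(c_{22}),\ \tilde w(c_{11})\tilde w(c_{12})\tilde w(c_{21})\big\rangle\ge(\gamma/4)^4=4\tau.$$

**Step 3: counting.** This inner product is at most $16$, so it is at least $\tau$ with probability at least $3\tau/16$. Also $\Pr[c_{22}\in B]\le\tau/16$. Hence, for at least $\tau p^4/8$ rectangles, $c_{22}$ lies outside $B$ and in the cap defined by $y=\tilde w(c_{11})\tilde w(c_{12})\tilde w(c_{21})$. By Step 1, these rectangles display at most $p^{4-\alpha}$ arrays of symbols. Cauchy–Schwarz gives

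$$\operatorname{Oct}\ge\frac{(\tau p^4/8)^2}{p^{4-\alpha}}=\frac{\tau^2}{64}\,p^{4+\alpha}.$$

For large $p$ this is at least $p^{4+\alpha/2}$, and $\alpha/2$ is an absolute constant times $\gamma^{12}$. ∎
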